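\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,mathrsfs}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\IF}{\mathrm{IF}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\begin{center}
{\Large\textbf{The smallest gross-error sensitivity of multiple-set linear canonical analysis}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent\textbf{Abstract.} We study how small the influence function of an estimator of the operator of multiple-set linear canonical analysis can be in operator norm. The model is elliptical, with a decreasing generator and standardized sets. All Fisher consistent, symmetric-valued functionals satisfying the usual differentiability condition are allowed. The smallest gross-error sensitivity is found up to an absolute factor at every scatter operator, and exactly under a spectral gap condition. For $K$ real variables whose correlation matrix $V$ has norm at most $cK$, where $c$ is an absolute constant, it is the largest eigenvalue of the matrix $(1-V_{kl}^2)$. For $K$ sets of total dimension $q$ it is always below $\pi q/2$, whereas plugging in an S-estimator, or any affine equivariant estimator of scatter, gives at least $K(q+2)/4$ in the worst case.

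\section{Introduction}

Let $X_1,\dots,X_K$, with $K\geq2$, be random vectors of dimensions $p_1,\dots,p_K$. Put $q=\sum_kp_k$, and let $V=(V_{kl})$ be the scatter operator of $X=(X_1,\dots,X_K)$. If $f(A)$ denotes the block diagonal part of an operator $A$ on $\R^q$, the multiple-set linear canonical analysis (MSLCA) of these vectors is the spectral analysis of
\[
T(V)=f(V)^{-1/2}\,V\,f(V)^{-1/2}-\I
\]
(see \cite{nkiet}). Djemby Bivigou and Nkiet made this method robust by substituting for $V$ the MCD estimator \cite{dnmcd} or an S-estimator \cite{dn}. In \cite{dn} they bounded the operator norm of the influence function by a multiple of $qK(K-1)\|V\|(\|V\|+1)$. We ask how far such a bound can be lowered, by a better analysis or by a better estimator.

Influence functions in canonical analysis have been computed for several families of estimators (e.g., \cite{alfons}, \cite{crouxdehon}, \cite{taskinen06}). The minimization of their supremum, the gross-error sensitivity, is a classical problem for Euclidean norms (\cite{hampel}, \cite{rieder}). Among affine equivariant estimators of shape, it is solved by Tyler's estimator (\cite{tyler}; see also \cite{hampel}, Chapter 5). It is also known that locally linear estimators have a sensitivity that grows with the dimension \cite{hesimpson}, and that depth estimators, to which our results do not apply, can avoid this growth \cite{cgr}. None of these works gives the optimum for $T$ in operator norm. Moreover, MSLCA only calls for equivariance within each set, so that Tyler's estimator need not be optimal.

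In this paper, we prove a lower bound for all regular functionals at the elliptical model with standardized sets. We show that it is attained up to a factor $11$ at every $V$, and exactly when an explicit operator has a large enough spectral gap. Attainment up to some constant factor is a dual form of the iterated noncommutative Khintchine inequality (\cite{lpp}, \cite{hp}), and we borrow the method of repeated truncation from Haagerup and Musat \cite{hm}. To our knowledge, the leading constant $1$ and the exact equality in Theorem 4.1 are new.

The problem is set in Section 2. Section 3 compares the worst-case sensitivity of plug-in functionals with the best possible one. The main results, which concern a given $V$, are in Section 4. The remaining sections contain the proofs.

\section{Gross-error sensitivity of MSLCA functionals}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\|\cdot\|_{\HS}$ for the Hilbert--Schmidt norm, and $\|F\|_\infty=\sup_z\|F(z)\|$. The model is as follows.

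\medskip
\noindent$(\mathscr A_1)$: $\PP_{\mu,V}$ has density $(\det V)^{-1/2}h(\ip{x-\mu}{V^{-1}(x-\mu)})$, where $h$ has a continuous negative derivative on $[0,+\infty[$.
\medskip

\noindent No moment is required. We put $\PP_V=\PP_{0,V}$. Sensitivities are evaluated on the set $\mathcal V$ of positive definite $V$ with $f(V)=\I$. This standardization does not change the canonical coefficients, and is the one used in the proofs of \cite{dn}. At $V\in\mathcal V$, the differential of $T$ is
\[
dT_V(A)=A-\tfrac12\big(f(A)V+Vf(A)\big),
\]
and $dT_V(V)=0$. The function $\lambda$ of \cite{dn} is $\lambda(x,V)=dT_V(xx^*)$. We set
\[
\Lambda_V(z)=\lambda(V^{1/2}z,V).
\]
This is a nonzero quadratic form in $z$ with values in the symmetric operators. Throughout, $Z$ is a standard normal vector of $\R^q$, so that $\E\Lambda_V(Z)=0$.

A functional $\T$ with values in the symmetric operators is called \emph{regular} at $\PP_V$ if it has the two following properties.

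\medskip
\noindent$(\mathscr A_2)$: $\T(\PP_W)=T(W)$ for every positive definite $W$;

\medskip
\noindent$(\mathscr A_3)$: $\IF(x)=\lim_{\varepsilon\downarrow0}\varepsilon^{-1}\{\T((1-\varepsilon)\PP_V+\varepsilon\delta_x)-\T(\PP_V)\}$ exists for $x\neq0$, is measurable and bounded, has mean zero under $\PP_V$, and satisfies, for every symmetric $A$,
\[
\T(\PP_{V+tA})-\T(\PP_V)=\int\IF\,d\PP_{V+tA}+o(t).
\]

\noindent This is the usual condition of \cite{hampel}. It holds whenever $\T$ is Fr\'echet differentiable in total variation with a bounded kernel. Some such condition is needed, since a functional that discards atoms has a null influence function. We define
\[
\gamma(\T,V)=\sup_{x\ne0}\|\IF(x)\|,\qquad
\gamma^*(V)=\inf\{\gamma(\T,V):\ \T\text{ regular at }\PP_V\}.
\]
We denote by $\gamma_0^*(V)$ the same infimum over the functionals whose values have, like $T$, null diagonal blocks.

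Let $\varphi$ be a bounded measurable function from the unit sphere to the symmetric operators, extended by $\varphi(z)=\varphi(z/|z|)$ and $\varphi(0)=0$. We call it \emph{admissible} at $V$ if
\begin{equation}\label{adm}
\E\big(\varphi(Z)\ip Z{AZ}\big)=\E\big(\Lambda_V(Z)\ip Z{AZ}\big)\quad\text{for every symmetric }A.
\end{equation}

\noindent\textbf{Proposition 2.1.} \textsl{Under $(\mathscr A_1)$, for $V\in\mathcal V$,
\[
\gamma^*(V)=\inf\{\|\varphi\|_\infty:\ \varphi\text{ admissible at }V\}.
\]
In particular $\gamma^*(V)$ does not depend on $h$. For every $\delta>0$, a single functional is regular and satisfies $\gamma(\T,V)\le\gamma^*(V)+\delta$ for all $h$ and all $V\in\mathcal V$. Its eigenvalues are invariant under separate affine transformations of the sets. The same statements hold for $\gamma_0^*$, with the constraint $f(\varphi)=0$.}

\medskip
\noindent If $\varphi$ is admissible, so is $\varphi-f(\varphi)$. Hence $\gamma^*\le\gamma_0^*\le2\gamma^*$.

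\section{Worst-case sensitivities}

Let $\mathbb V$ be an affine equivariant scatter functional that has an influence function. At $\PP_V$, this function is a combination of $xx^*$ and $V$ whose coefficients depend only on $r=|V^{-1/2}x|$ (\cite{crouxhaes}, Lemma 1). The plug-in functional $T\circ\mathbb V$ therefore has the influence function
\begin{equation}\label{plug}
\alpha(r)\,\Lambda_V(u),\qquad x=rV^{1/2}u,\quad|u|=1,
\end{equation}
where the real function $\alpha$ does not depend on $V$. For the S-estimator with loss $\xi$, Theorem 3.1 of \cite{dn} gives $\alpha(r)=qr\xi'(r)/\gamma_1$, where $(q+2)\gamma_1$ is the mean of $r^2\xi''(r)+(q+1)r\xi'(r)$ under $\PP_V$.

\bigskip
\noindent\textbf{Theorem 3.1.} \textsl{Assume $(\mathscr A_1)$, and let $T\circ\mathbb V$ be regular; this is the case for S-estimators with a twice continuously differentiable loss. Then}
\[
\max_{V\in\mathcal V}\gamma(T\circ\mathbb V,V)=\frac K4\,\sup_{r>0}|\alpha(r)|\ \ge\ \frac{K(q+2)}4 .
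\]

\noindent Thus the factor $K(K-1)\|V\|(\|V\|+1)$ in the bound of \cite{dn} can be replaced by $K/4$. No choice of the loss gives less than $K(q+2)/4$, which is the value for Tyler's estimator ($\alpha\equiv q+2$).

Other functionals do much better. Put $d=\sum_{k<l}p_kp_l$ and $m_k=p_k/\E\chi_{p_k}$, where $\chi_p$ is the norm of a standard normal vector of $\R^p$. Let $\Gamma$ and $\Gamma'$ be the largest eigenvalues of the $K\times K$ matrices with null diagonal and off-diagonal entries $\sqrt{p_kp_l}$ and $m_km_l$, respectively.

\bigskip
\noindent\textbf{Theorem 3.2.} \textsl{Under $(\mathscr A_1)$,
\[
\Gamma\le\sup_{V\in\mathcal V}\gamma^*(V)\le\sup_{V\in\mathcal V}\gamma_0^*(V)\le\Gamma'\le\min\Big(\frac\pi2,\,1+\frac1{\min_kp_k}\Big)\Gamma ,
\]
and $\sqrt d\le\Gamma\le\sqrt{2d}<q$. If $K=2$, both suprema equal $\gamma^*(\I)=m_1m_2$.}

\medskip
\noindent In the worst case, the best plug-in functional therefore loses a factor of order $Kq/\sqrt d$. This factor is large when there are many sets, and also when one set contains most of the variables.

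\section{The smallest sensitivity at a given scatter operator}

Let $\mathcal H_1$ be the space of random vectors $y=BZ$, where $B$ is a $q\times q$ matrix, with the inner product $\E\ip y{y'}$. Let $H$ be the symmetric operator on $\mathcal H_1$ whose quadratic form is $\E\ip y{\Lambda_V(Z)y}$; it is written out in (\ref{form}). We denote by $\nu_1\ge\nu_2$ the two largest singular values of $H$, and we put
\[
\sigma=\|\E\,\Lambda_V(Z)^2\|^{1/2}.
\]

\noindent\textbf{Theorem 4.1.} \textsl{There is an absolute constant $C$ such that, under $(\mathscr A_1)$ and for every $V\in\mathcal V$:}

\smallskip
\noindent$(i)$ $\ \max(\nu_1,\sigma)\le\gamma^*(V)\le\nu_1+10\,\sigma$;

\smallskip
\noindent$(ii)$ \textsl{if $\nu_1-\nu_2\ge C\sigma$, then $\gamma^*(V)=\nu_1$.}

\medskip
\noindent The gap condition cannot be dropped. For $K=2$ and $V=\I$, one has $\nu_1=\nu_2=\sqrt{p_1p_2}<m_1m_2=\gamma^*(\I)$. The next theorem shows that the condition holds when there are many variables, no set dominates, and the largest canonical coefficient $\|V\|-1$ is not too large.

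\bigskip
\noindent\textbf{Theorem 4.2.} \textsl{There are absolute constants $C'$ and $c>0$ for which the following holds. Assume $(\mathscr A_1)$, let $V\in\mathcal V$, and put $\kappa=\|V\|$ and $p=\max_kp_k$.}

\smallskip
\noindent$(i)$ \textsl{If $q\ge2p\kappa+C'\sqrt{q\kappa}$, then $\gamma^*(V)=\nu_1$ and $|\nu_1-q|\le(p+1)\kappa$.}

\smallskip
\noindent$(ii)$ \textsl{If $p=1$ and $\kappa\le cK$, then $\gamma^*(V)$ is the largest eigenvalue of the matrix $(1-V_{kl}^2)_{1\le k,l\le K}$.}

\medskip
\noindent For example, take $K$ real variables with common correlation $\theta\ge0$, such that $\kappa=1+(K-1)\theta\le cK$. Then $\gamma^*(V)=(K-1)(1-\theta^2)$. By (\ref{equi}) below, the sensitivity of every regular plug-in functional is at least $\kappa/2$ times as large.

The constants $C$, $C'$ and $1/c$ given by our proof are large. Also, the optimal influence functions in Theorem 4.1 may have nonzero diagonal blocks. Our last result gives, in every dimension, the optimum when such blocks are forbidden, for uncorrelated sets of equal size. For a unit vector $u=(u_1,\dots,u_K)$ and $w=\max_k|u_k|^2$, put $N(u)=1$ if $w\le1/2$, and $N(u)=2\sqrt{w(1-w)}$ otherwise.

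\bigskip
\noindent\textbf{Theorem 4.3.} \textsl{If $(\mathscr A_1)$ holds and $p_1=\dots=p_K=p$, then
\[
\gamma_0^*(\I)=\frac{(K-1)p}{\E N(Z/|Z|)} .
\]
For $p=1$ and $K=2,3,4$, this equals $\pi/2$, $1+\sqrt2$ and $3\pi/(6-\pi)$.}

\medskip
\noindent We do not know whether $V=\I$ is exactly the worst case when $K\ge3$.

\section{Proof of Proposition 2.1}

Put $h_0(z)=h(|z|^2)$. An integration by parts shows that $-\frac2qh'(|z|^2)|z|^2dz$ is a probability measure; let $\omega$ be the law of $|z|$ under it. In particular $(1+|z|)|\nabla h_0|$ is integrable, so the density of $\PP_{\mu,\I+A}$ is differentiable in $L^1$ at $(\mu,A)=(0,0)$. For a bounded function $\phi$, put $\bar\phi(z)=\int\phi(rz/|z|)\,\omega(dr)$. Then
\begin{align}
\int\phi\,d\PP_{\mu,\I+A}={}&\Big(1-\frac{\tr A}2\Big)\int\phi\,d\PP_\I+\frac12\E\big(\bar\phi(Z)\ip Z{AZ}\big)\nonumber\\
&-\int\phi\,\ip\mu{\nabla h_0}\,dz+\|\phi\|_\infty\,o(|\mu|+\|A\|).\label{exp}
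\end{align}
Since $\E(ZZ^*\ip Z{AZ})=2A+(\tr A)\I$ and $dT_V(V)=0$, we also have
\begin{equation}\label{der}
\tfrac12\E\big(\Lambda_V(Z)\ip Z{AZ}\big)=dT_V(V^{1/2}AV^{1/2}).
\end{equation}
Take $\phi(z)=\IF(V^{1/2}z)$, bounded and with mean zero. By (\ref{exp}) and (\ref{der}), under $(\mathscr A_2)$ the expansion in $(\mathscr A_3)$ is equivalent to the admissibility of $\bar\phi$. Let $g(V)$ be the infimum in the proposition. As $\|\bar\phi\|_\infty\le\gamma(\T,V)$, we obtain $\gamma^*(V)\ge g(V)$.

For the converse, we first choose nearly optimal functions continuously in $V$. Let $J$ be the orthogonal projection onto the quadratic forms in $L^2$ of the sphere. Since $\E|Z|^4=(q+2)\E|Z|^2$, condition (\ref{adm}) reads
\begin{equation}\label{proj}
J\varphi=(q+2)\Lambda_V .
\end{equation}
Hence $c_V\phi=\phi-J\phi+(q+2)\Lambda_V$ is admissible at $V$ for every bounded $\phi$. Applying this to functions that are admissible at nearby points shows that $g$ is continuous.

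Fix $V_0$ and a nearly optimal admissible $\varphi$ at $V_0$. Replace it by its even part, and convolve it with a narrow continuous probability kernel. The result $\phi$ is continuous and even, $\|\phi\|_\infty\le\|\varphi\|_\infty$, and $J\phi$ is uniformly close to $J\varphi$. So $\|c_V\phi\|_\infty\le g(V)+\delta$ for $V$ near $V_0$. A partition of unity on $\mathcal V$ now gives even admissible functions $\varphi_V(u)$, continuous in $(V,u)$, with $\|\varphi_V\|_\infty\le g(V)+\delta$. By averaging over the block diagonal orthogonal operators $O$, we may assume that $\varphi_{OVO^*}(Ou)=O\varphi_V(u)O^*$. Taking $A=\I$ in (\ref{adm}) shows that $\varphi_V$ has mean zero on the sphere.

Let $(\hat\mu,\hat V)$ be the biweight S-functional of a law $\mathbb Q$. We use two known facts (\cite{davies}, \cite{lopuhaa}). At $\PP_{\mu,V}$ it equals $(\mu,aV)$, with $a>0$ depending on $h$. At $(1-\varepsilon)\PP_{\mu,V}+\varepsilon\delta_x$ it differs from this value by $O(\varepsilon)$. Put $\hat R=\I+T(\hat V)$ and $\hat G=\hat R^{-1/2}f(\hat V)^{-1/2}$, so that $\hat G\hat V\hat G^*=\I$. Define the one-step functional
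\[
\T(\mathbb Q)=T(\hat V)+\int\varphi_{\hat R}\big(\hat G(x-\hat\mu)\big)\,d\mathbb Q(x).
\]
The integral vanishes at $\PP_{\mu,V}$, which gives $(\mathscr A_2)$. Separate affine transformations of the sets change $\T$ into $O\T O^*$ for some $O$ as above.

Now let $\mathbb Q=(1-\varepsilon)\PP_V+\varepsilon\delta_x$, with $V\in\mathcal V$ and $x\ne0$. Rescaling $\hat V$ does not change $\T$, so we take $a=1$. The image of $\PP_V$ under $\hat G(\cdot-\hat\mu)$ is $\PP_{-\hat G\hat\mu,\I+A}$, where $A=\hat G(V-\hat V)\hat G^*=O(\varepsilon)$. As $\varphi_{\hat R}$ is even and admissible at $\hat R$, (\ref{exp}) and (\ref{der}) show that its integral under this law is
\[
dT_{\hat R}(\hat R^{1/2}A\hat R^{1/2})+o(\varepsilon)=dT_V(V-\hat V)+o(\varepsilon)=T(V)-T(\hat V)+o(\varepsilon).
\]
Therefore $\IF(x)=\varphi_V(V^{-1/2}x)$, and $(\mathscr A_3)$ holds. Every step preserves the constraint $f(\varphi)=0$, so the proof also applies to $\gamma_0^*$. \hfill$\square$

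\section{Proof of Theorem 3.1}

Let $\tau_k$ be the projection $x\mapsto x_k$, and put $P_k=V^{1/2}\tau_k^*\tau_kV^{1/2}$ and $Q_k=\I-P_k$. Since $V_{kk}=\I$, the operator $P_k$ is an orthogonal projector of rank $p_k$, and $\sum_kP_k=V$. For $x=V^{1/2}z$ and $y\in\R^q$, we have $|x_k|=|P_kz|$ and
\begin{equation}\label{key}
\ip y{\Lambda_V(z)y}=\sum_k\ip{y_k}{x_k}\ip y{x-V\tau_k^*x_k}=\sum_k\ip{y_k}{x_k}\ip{Q_kV^{1/2}y}{Q_kz}.
\end{equation}
If $|y|=|z|=1$, then $|P_kz||Q_kz|\le1/2$. Hence
\[
|\ip y{\Lambda_V(z)y}|\le\frac12\Big(\sum_k|Q_kV^{1/2}y|^2\Big)^{1/2}=\frac12\ip y{V(K\I-V)y}^{1/2}\le\frac K4 .
\]
Now let the first coordinates of the $K$ sets have common correlation $\theta\in[0,1[$, all other correlations being zero. Let $y$ have these $K$ coordinates equal to $K^{-1/2}$, and the others zero. Then $Vy=\kappa y$ with $\kappa=1+(K-1)\theta$, and
\begin{equation}\label{equi}
\ip y{\Lambda_V(y)y}=\kappa(1-\kappa/K).
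\end{equation}
For $\theta=(K-2)/(2K-2)$ this equals $K/4$. With (\ref{plug}), this proves the equality in the theorem.

By Section 5 and (\ref{proj}), the expansion in $(\mathscr A_3)$ holds for (\ref{plug}) if and only if $\int\alpha\,d\omega=q+2$. This gives $\sup|\alpha|\ge q+2$. For an S-estimator, integration by parts yields $\int r\xi'(r)\,\omega(dr)=(q+2)\gamma_1/q$, so the condition is met. \hfill$\square$

\section{Proof of Theorem 3.2}

Let $\varphi$ be admissible at $V=\I$. Let $y$ have blocks $y_k=a_k\tau_kZ/\sqrt{p_k}$, where $\sum a_k^2=1$. Then $\E|y|^2=1$, and (\ref{adm}) gives
\[
\|\varphi\|_\infty\ge\E\ip y{\varphi(Z)y}=\E\ip y{\Lambda_\I(Z)y}=\sum_{k\ne l}a_ka_l\sqrt{p_kp_l}.
\]
Thus $\gamma^*(\I)\ge\Gamma$. In the same way,
\[
p_1p_2=\E\ip{\tau_1Z}{\varphi_{12}(Z)\tau_2Z}\le\|\varphi\|_\infty\,\E\chi_{p_1}\E\chi_{p_2}.
\]
So $\gamma^*(\I)\ge m_1m_2$, and $m_1m_2=\Gamma'$ when $K=2$.

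For the upper bound we use products of spatial signs, as in the independence test of \cite{taskinen03}, but we apply them to regression residuals. Let $V\in\mathcal V$ and $x=V^{1/2}z$. For $k\ne l$, put
\[
r_{kl}=x_l-V_{lk}x_k,\qquad g_{kl}=(\I-V_{lk}V_{kl})^{-1/2}r_{kl}.
\]
Define operators with null diagonal blocks by
\[
W^0_{kl}=x_kr_{kl}^*,\qquad W_{kl}=m_km_l\,\frac{x_kr_{kl}^*}{|x_k|\,|g_{kl}|},
\]
with $0/0=0$. Then $\Lambda_V=\frac12(W^0+W^{0*})$, and we set $\varphi=\frac12(W+W^*)$.

When $z=Z$, the vectors $x_k$ and $g_{kl}$ are independent and standard normal. Complete their coordinates to an orthonormal system of linear forms in $Z$. By parity, $W_{kl}$ and $W^0_{kl}$ are orthogonal to all quadratic monomials in this system, except the products of a coordinate of $x_k$ with one of $g_{kl}$. Their inner products with these monomials agree, because $m_k\E(x_kx_k^*/|x_k|)=\I$ and $m_l\E(g_{kl}g_{kl}^*/|g_{kl}|)=\I$. So $\varphi$ is admissible. Since $|r_{kl}|\le|g_{kl}|$, we have $\|\varphi_{kl}\|\le m_km_l$, whence $\|\varphi\|_\infty\le\Gamma'$.

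Next, $m_k=\E\chi_{p_k+1}\le\sqrt{p_k+1}$, and comparison with the $\ell^1$ norm gives $\E\chi_{p_k}\ge\sqrt{2p_k/\pi}$. These two facts give the bound on $\Gamma'$. Finally, the matrix defining $\Gamma$ has trace zero and a single positive eigenvalue. The sum $2d$ of its squared eigenvalues therefore lies between $\Gamma^2$ and $2\Gamma^2$. \hfill$\square$

\section{Proof of Theorem 4.1}

In this section, all functions are evaluated at $Z=(z_1,\dots,z_q)$, and $\|\cdot\|_2$, $\|\cdot\|_4$ are the corresponding $L^2$ and $L^4$ norms. Let $\mathcal P$ be the space of $\R^q$-valued even polynomials of degree at most $2$.

Let $F$ be a square integrable function with values in the symmetric operators. We denote by $F^\flat$ its entrywise orthogonal projection onto the span of $1$ and the $z_iz_j$. We denote by $H_F$ the operator on $\mathcal H_1$ with quadratic form $\E\ip y{Fy}$, and we put
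\[
\nu(F)=\|H_F\|,\qquad
\sigma(F)=\sup_{|v|=1}\|F^\flat v\|_2=\sup\big\{\E\ip w{Fv}:\ |v|=1,\ w\in\mathcal P,\ \|w\|_2=1\big\}.
\]
These quantities depend only on $F^\flat$. Note that $\nu(\Lambda_V)=\nu_1$ and $\sigma(\Lambda_V)=\sigma$.

We use standard facts on Wick products (\cite{janson}, Chapters 3 and 5). Besides the product formula, these are the orthogonality of different degrees, the bound
\[
\Big\|\sum c_{i_1\dots i_n}{:}z_{i_1}\cdots z_{i_n}{:}\Big\|_2^2\le n!\sum|c_{i_1\dots i_n}|^2,
\]
and the inequality $\|w\|_4\le3^{n/2}\|w\|_2$ for polynomials of degree at most $n$.

\subsection{Two preliminary lemmas}

\noindent\textbf{Lemma 1.} \textit{For every $F$, there is a symmetric-valued $S$ such that $S^\flat=F^\flat$ and $\|S\|_\infty\le\nu(F)+10\,\sigma(F)$.}

\medskip
\noindent\textit{Proof.} Consider first $G=\sum_{i,j}A_{ij}{:}z_iz_j{:}\neq0$, where the $A_{ij}=A_{ji}$ are symmetric. Put $a=\nu(G)$ and $b=\sigma(G)$. Then $b^2=2\|\sum A_{ij}^2\|$, and the block matrix $(A_{ij})$ has norm $a/2$.

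\smallskip
\emph{Step 1: two estimates.} For $y=\sum z_ky^k\in\mathcal H_1$, we have
\[
Gy=H_Gy+\sum A_{ij}y^k{:}z_iz_jz_k{:}\,,
\]
and the last sum has norm at most $\sqrt3\,b\,\|y\|_2$. For $s>a$, let $E_s(z)$ be the spectral projector of $G(z)$ on the eigenvalues of modulus greater than $s$. Let $e_s$ be the supremum of $\|E_sy\|_2$ over the unit vectors $y\in\mathcal H_1$. As in the $\sin\theta$ theorem of \cite{dk}, for such a vector,
\[
s\|E_sy\|_2\le\|E_sGy\|_2\le a\,e_s+\sqrt3\,b .
\]
It follows that
\begin{equation}\label{tail}
e_s\le\frac{\sqrt3\,b}{s-a}.
\end{equation}
Next, let $|v|=1$ and $w_{kl}=A_{kl}v$, so that $\sum|w_{kl}|^2\le b^2/2$. The product formula gives
\[
G^2v=\sum A_{ij}w_{kl}{:}z_iz_jz_kz_l{:}+4\sum_{i,l}\Big(\sum_jA_{ij}w_{jl}\Big){:}z_iz_l{:}+(\E G^2)v .
\]
The three terms are orthogonal. Their squared norms are at most $6b^4$, $4a^2b^2$ and $b^4$. Hence
\begin{equation}\label{four}
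\|G^2v\|_2\le b\,(7b^2+4a^2)^{1/2}\le2b\,(a+2b).
\end{equation}

\emph{Step 2: truncation.} Put $t=a+2b$. Let $G^{(t)}$ be obtained by clipping the eigenvalues of $G$ to $[-t,t]$, and let $D=G-G^{(t)}$. In the sense of functional calculus,
\[
|D|=\int_t^\infty E_s\,ds\le\frac{G^2}{4t}.
\]
From this, (\ref{tail}) and (\ref{four}), we get
\[
\nu(D)\le\int_t^\infty e_s^2\,ds\le\frac{3b}2,\qquad
\|\E D\|\le\frac{b^2}{4t}\le\frac b8,\qquad
\sigma(D)\le\frac b2 .
\]
Put $S_0=G^{(t)}+\E D$ and $G_1=D^\flat-\E D$. Then $G_1$ has the same form as $G$, we have $S_0^\flat=G-G_1$, and
\[
\|S_0\|_\infty\le a+\tfrac{17}8b,\qquad\nu(G_1)\le\tfrac{13}8b,\qquad\sigma(G_1)\le\tfrac12b .
\]

\emph{Step 3: iteration.} Repeat the construction with $G_1$, and so on, stopping if a remainder vanishes. The sum $S'$ of the resulting functions $S_n$ satisfies $(S')^\flat=G$ and
\[
\|S'\|_\infty\le a+\Big(\frac{17}8+\frac{13}8\Big)\sum_{n\ge0}2^{-n}b=a+\frac{15}2\,b .
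\]
For a general $F$, apply this to $G=F^\flat-\E F$ and take $S=S'+\E F$. The lemma follows, since $a\le\nu(F)+\|\E F\|$, $b\le\sigma(F)$ and $\|\E F\|\le\sigma(F)$. \hfill$\square$

\bigskip
\noindent\textbf{Lemma 2.} \textit{Let $y=BZ$ with $\|B\|_{\HS}=1$, and let $\Pi(z)$ be the orthogonal projector onto the span of $Bz$. There is an absolute constant $c_1$ such that every $\R^q$-valued polynomial $w$ of degree at most $2$ satisfies}
\[
\|\Pi w-\mathrm{div}(B^*w)\,y\|_2\le c_1\|B\|\,\|w\|_2 .
\]

\noindent\textit{Proof.} Put $U=B^*w$ and $\Delta=\ip ZU-\mathrm{div}\,U$. Since $|y|^2\Pi w=\ip ZUy$,
\[
\Pi w-(\mathrm{div}\,U)\,y=(1-|y|^2)\Pi w+\Delta\,y .
\]
The $L^2$ norm of the right side is at most $\|1-|y|^2\|_4\|w\|_4+\|\Delta\|_4\|y\|_4$. All four factors are norms of polynomials of degree at most $3$, so it suffices to bound their $L^2$ norms. We have $\|1-|y|^2\|_2^2=2\|B^*B\|_{\HS}^2\le2\|B\|^2$. Gaussian integration by parts gives
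\[
\E\Delta^2=\E|U|^2+\E\,\tr\big((\nabla U)^2\big)\le\E|U|^2+\E\|\nabla U\|_{\HS}^2\le3\,\E|U|^2\le3\|B\|^2\|w\|_2^2,
\]
where we used that $U$ has degree at most $2$. \hfill$\square$

\subsection{Proof of the theorem}

Let $\varphi$ be admissible. By (\ref{adm}), $H_\varphi=H$, so that $\nu_1\le\|\varphi\|_\infty$. For $|v|=1$ we also have
\[
\|\Lambda_Vv\|_2^2=\E\ip{\Lambda_Vv}{\varphi v}\le\|\varphi\|_\infty\|\Lambda_Vv\|_2 .
\]
This proves the lower bound in $(i)$.

Conversely, if $S$ is bounded and $S^\flat=\Lambda_V$, then $\varphi(u)=q^{-1}\E\big(|Z|^2S(|Z|u)\big)$ is admissible, and $\|\varphi\|_\infty\le\|S\|_\infty$. So Lemma 1 completes the proof of $(i)$. For $(ii)$, it remains to find such an $S$ with $\|S\|_\infty\le\nu_1$.

Changing the signs of $\Lambda_V$ and $S$ if necessary, we may assume that $Hy=\nu_1y$ for a unit vector $y=BZ$ of $\mathcal H_1$. Let $\Pi$ be as in Lemma 2, and put $\beta=\|B\|$. We shall construct $S$ so that $Sy=\nu_1y$ at every point.

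For unit vectors $v$ and $e$, we have $\E\big(\ip eZ^2|y|^2\big)=1+2|Be|^2\le3$, and thus
\[
\nu_1\ip v{Be}=\E\big\langle\ip eZy,\Lambda_Vv\big\rangle\le\sqrt3\,\sigma .
\]
Therefore
\begin{equation}\label{beta}
\nu_1\beta\le\sqrt3\,\sigma .
\end{equation}
We use three cases of Lemma 2.

\smallskip
\noindent(a) If $v$ is a constant unit vector, then $\|\Pi v\|_2\le c_1\beta$.

\noindent(b) If $y'=B'Z$ is a unit vector of $\mathcal H_1$ orthogonal to $y$, then $\|\Pi y'\|_2\le c_1\beta$. Indeed, $\mathrm{div}(B^*y')=\tr(B^*B')=0$.

\noindent(c) If $w\in\mathcal P$ and $\|w\|_2=1$, then $\|\Pi w-Ly\|_2\le c_1\beta$ for some real linear form $L$.

\smallskip
Write $n(F)=\nu(F)+10\,\sigma(F)$, and let $\mathcal N$ be the set of functions $F$ such that $H_Fy=0$. For $F\in\mathcal N$, the norm $\nu(F)$ can be computed on the vectors $y'$ of (b).

Put $F_0=\Lambda_V-\nu_1\Pi$. Since $\Pi y=y$, we have $F_0\in\mathcal N$. By (a), (b) and (\ref{beta}),
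\begin{equation}\label{start}
n(F_0)\le\nu_2+c_1\beta\nu_1+10(\sigma+c_1\beta\nu_1)\le\nu_2+C_1\sigma,
\end{equation}
with $C_1=10+11\sqrt3\,c_1$.

Given $F_j\in\mathcal N$, Lemma 1 provides $S_j$ with $S_j^\flat=F_j^\flat$ and $\|S_j\|_\infty\le n(F_j)$. Put
\[
S_j^\circ=(\I-\Pi)S_j(\I-\Pi),\qquad
F_{j+1}=S_j-S_j^\circ=\Pi S_j+(\I-\Pi)S_j\Pi .
\]
We have $S_j\in\mathcal N$, and $S_j^\circ y=0$ at every point. Hence $F_{j+1}\in\mathcal N$, and (b) gives $\nu(F_{j+1})\le2c_1\beta\,n(F_j)$. For $v$, $w$ and $L$ as in (a) and (c),
\[
\E\ip w{F_{j+1}v}=\E\ip{\Pi w-Ly}{S_jv}+\E\ip{S_jy}{Lv}+\E\ip w{(\I-\Pi)S_j\Pi v}.
\]
The middle term vanishes, because $Lv\in\mathcal H_1$ and $H_{S_j}y=0$. Each of the other two is at most $c_1\beta\,n(F_j)$. Using (\ref{beta}), we obtain
\begin{equation}\label{contr}
n(F_{j+1})\le22\,c_1\beta\,n(F_j)\le\frac{C_2\sigma}{\nu_1}\,n(F_j),
\end{equation}
with $C_2=22\sqrt3\,c_1$.

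Take $C=C_1+C_2$, and suppose that $\nu_1-\nu_2\ge C\sigma$. Then $C_2\sigma<\nu_1$, and (\ref{start}) and (\ref{contr}) give
\[
\sum_{j\ge0}\|S_j^\circ\|_\infty\le\frac{\nu_2+C_1\sigma}{1-C_2\sigma/\nu_1}\le\nu_1 .
\]
Let $S=\nu_1\Pi+\sum_jS_j^\circ$. At each point, the two terms act on orthogonal subspaces, so $\|S\|_\infty\le\nu_1$. Since $(S_j^\circ)^\flat=F_j^\flat-F_{j+1}^\flat$, we have $S^\flat=\nu_1\Pi^\flat+F_0^\flat=\Lambda_V$. \hfill$\square$

\section{Proof of Theorem 4.2}

$(i)$. We keep the notation of Section 6. For $y=BZ$, put $B_k=V^{1/2}\tau_k^*\tau_kB$ and
\[
\bar B=\sum_kB_k=V^{1/2}B,\qquad M_1=\sum_k(\tr B_k)P_k,\qquad M_2=\sum_kB_kQ_k .
\]
Then $P_kB_k=B_k$ and $\sum\|B_k\|_{\HS}^2=\|B\|_{\HS}^2=\E|y|^2$. By (\ref{key}),
\[
\ip y{\Lambda_V(Z)y}=\sum_k\ip Z{B_kZ}\ip Z{Q_k\bar BZ}.
\]
Recall that $\E(\ip Z{AZ}\ip Z{A'Z})=\tr A\,\tr A'+\tr(AA')+\tr(A^*A')$. Since $B_k^*Q_k=0$, we find
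\begin{equation}\label{form}
\E\ip y{\Lambda_V(Z)y}=(\tr\bar B)^2+\tr\big((M_2-M_1)\bar B\big).
\end{equation}
The first term is a form of rank one, with norm $\|V^{1/2}\|_{\HS}^2=q$.

If $A_k=P_kA_k$ for all $k$, the Cauchy--Schwarz inequality and $\sum P_k=V$ give $\|\sum A_k\|_{\HS}^2\le\kappa\sum\|A_k\|_{\HS}^2$. Moreover, $\|(\tr B_k)P_k\|_{\HS}\le p_k\|B_k\|_{\HS}$. So, if $\|B\|_{\HS}=1$, the Hilbert--Schmidt norms of $\bar B$, $M_1$ and $M_2$ are at most $\sqrt\kappa$, $p\sqrt\kappa$ and $\sqrt\kappa$. The second form in (\ref{form}) therefore has norm at most $(p+1)\kappa$. By Weyl's inequalities,
\[
|\nu_1-q|\le(p+1)\kappa,\qquad\nu_2\le(p+1)\kappa .
\]

To bound $\sigma$, put $x=V^{1/2}Z$ and $D=f(xx^*)-\I$. Then
\[
\Lambda_V(Z)=(xx^*-V)-\tfrac12(DV+VD).
\]
We have $\E(xx^*-V)^2=qV+V^2$ and $\|\E D^2\|=p+1$. Our assumption implies $(p+1)\kappa\le q$, and so
\[
\sigma\le\sqrt{2q\kappa}+\kappa\sqrt{p+1}\le3\sqrt{q\kappa}.
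\]
On the other hand, $\nu_1-\nu_2\ge q-2p\kappa-2\kappa\ge(C'-2)\sqrt{q\kappa}$. With $C'=3C+2$, Theorem 4.1$(ii)$ applies.

\medskip
\noindent$(ii)$. Here $q=K$. Choose $c$ so small that $\kappa\le cK$ implies both the condition in $(i)$ and $K>3\kappa$. Then $\gamma^*(V)=\nu_1\ge K-2\kappa>\kappa$.

Put $a_k=\tr B_k$. As $P_k$ has rank one, $B_kP_k=a_kP_k$. Hence $\bar B=M_1+M_2$, and $\|B\|_{\HS}^2=\sum a_k^2+\sum\|B_kQ_k\|_{\HS}^2$. Since $\tr(P_kP_l)=V_{kl}^2$, the form (\ref{form}) becomes
\[
\Big(\sum_ka_k\Big)^2-\tr M_1^2+\tr M_2^2=\sum_{k,l}(1-V_{kl}^2)\,a_ka_l+\tr M_2^2 .
\]
This is the orthogonal sum of a form in $(a_k)$ and a form in $(B_kQ_k)$. The latter has norm at most $\kappa<\nu_1$. So $\nu_1$ is the norm of the matrix $(1-V_{kl}^2)$. Its entries are nonnegative, so this norm is its largest eigenvalue. \hfill$\square$

\section{Proof of Theorem 4.3}

We first show that $N(u)$ is the maximum of $\ip u{Mu}$ over the symmetric $M$ with $\|M\|\le1$ and $f(M)=0$. Put $w_k=|u_k|^2$. Neglecting a null set, we assume that all $w_k$ are positive.

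Suppose that $w_k>1/2$ for some $k$. Write $u=\sqrt{w_k}\,e+\sqrt{1-w_k}\,e'$, where $e$ is a unit vector in the $k$-th block and $e'$ is a unit vector orthogonal to this block. Then
\[
\ip u{Mu}=\tr\big(M(uu^*-(2w_k-1)ee^*)\big).
\]
The nonzero eigenvalues of $uu^*-(2w_k-1)ee^*$ are $1-w_k\pm\sqrt{w_k(1-w_k)}$, and their moduli add up to $N(u)$. So $\ip u{Mu}\le N(u)$, with equality for $M=ee'^*+e'e^*$.

Suppose now that all $w_k\le1/2$. Divide a circle of length $1$ into arcs of lengths $w_1,\dots,w_K$. Let $\pi_{kl}$ be the length of the set of points of arc $k$ whose antipode lies in arc $l$. The matrix $(\pi_{kl})$ is symmetric, with null diagonal and row sums $w_k$. Put $M_{kl}=\pi_{kl}\,u_ku_l^*/(w_kw_l)$. Then $Mu=u$, and for every $y$,
\[
|\ip y{My}|\le\sum_{k,l}\pi_{kl}\frac{|y_k|\,|y_l|}{\sqrt{w_kw_l}}\le|y|^2 .
\]
The maximum is therefore $1$ in this case.

If $\varphi$ is admissible at $\I$ and $f(\varphi)=0$, it follows that
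\begin{equation}\label{null}
K(K-1)p^2=\E\ip Z{\varphi(Z)Z}\le\|\varphi\|_\infty\,q\,\E N(Z/|Z|).
\end{equation}
This is the lower bound. For the converse, average the above maximizers over all orderings of the sets, and call the result $M(u)$. It is still a maximizer, and $M_{kl}(u)$ is $u_ku_l^*$ times a function of $(w_1,\dots,w_K)$. By invariance under orthogonal transformations within the sets and under permutations of the sets,
\[
\E\big(M_{kl}(Z/|Z|)\ip Z{AZ}\big)=2aA_{kl},
\]
with the same constant $a>0$ for all $k\ne l$. For $\Lambda_\I(Z)$ the corresponding expectation is $2A_{kl}$. So $M/a$ is admissible, and it gives equality in (\ref{null}).

Finally, for $p=1$ and $K=2,3,4$, direct integration gives $\E N(Z/|Z|)=2/\pi$, $2\sqrt2-2$ and $6/\pi-1$. \hfill$\square$

\end{document}
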